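\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{The Statistical and Computational Cost of Estimating the Strong Mixing Coefficients of Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$-mixing coefficients of a geometrically ergodic Markov process can be estimated at a polynomial rate when the density of $(X_0,X_m)$ belongs to the Besov space $B^s_{1,\infty}$, $s>1$. We ask whether the same holds for Rosenblatt's coefficient $\alpha(m)$, and find that the answer depends on the computing time allowed. The minimax risk for a sample-path of length $n$ is of exact order $n^{-s/(2s+1)}$. However, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time estimator converges at any polynomial rate. On the unit interval, the best polynomial-time rate is $(\log n)^{-s}$ under the Gap Exponential Time Hypothesis. It becomes $(\log n)^{-ms}$ when the one-step density is smooth and the marginal density is bounded below. Finally, the minimax rate is recovered in polynomial time if $\alpha(m)$ may be overestimated by a factor equal to Grothendieck's constant. Under the Unique Games Conjecture no smaller factor suffices.
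\end{abstract}

\noindent{\it Keywords:} $\alpha$-mixing, Markov process, minimax estimation, computational lower bounds, Grothendieck's inequality

\section{Introduction}

Covariance inequalities and limit theorems for time-series are often stated in terms of mixing coefficients, which are seldom known in practice. Gr\"unew\"alder and Khaleghi \cite{GK} showed how to estimate the $\beta$-mixing coefficients of a real-valued Markov process with smooth densities. Their expected error is $O(\log(n)\,n^{-[s]/(2[s]+2)})$, where $[s]$ is the largest integer strictly below the smoothness $s$, and their estimator requires nothing harder than a two-dimensional integral. Many results for dependent data need only the smaller strong mixing coefficients $\alpha(m)$; see \cite{Bradley}. In this paper we ask how accurately these can be estimated under the same assumptions, and whether that accuracy is available to an estimator that can be computed efficiently.

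\textbf{Mixing coefficients of Markov processes.}
For a stationary Markov process, both coefficients at lag $m$ are determined by the pair $(X_0,X_m)$ \cite[vol.~1, Theorem 7.3]{Bradley}. In particular,
\[
\alpha(m)=\sup_{U,V}\big|\Pr(X_0\in U,X_m\in V)-\Pr(X_0\in U)\Pr(X_m\in V)\big|,
\]
where $U,V$ range over Borel sets. Let $f_m$ and $f_0$ be the densities of $(X_0,X_m)$ and $X_0$, and put $g_m:=f_m-f_0\otimes f_0$. Both marginals of $g_m$ vanish, so
\begin{equation}\label{eq:norms}
\beta(m)=\tfrac12\|g_m\|_1,\qquad \alpha(m)=\tfrac14\|g_m\|_*,\qquad
\|g\|_*:=\sup_{|u|,|v|\le1}\langle g,u\otimes v\rangle .
\end{equation}
The norm $\|\cdot\|_*$ is less sensitive to sampling noise than $\|\cdot\|_1$, but evaluating it is a combinatorial optimization problem. Our results quantify both effects.

\textbf{Overview of the main results.}
Theorem~\ref{thm:minimax} shows that the minimax risk for $\alpha(m)$ is of order
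\[
\psi_n:=n^{-s/(2s+1)},
\]
with no logarithmic factor. This is the rate of univariate density estimation, and it is faster than the rate obtained for $\beta(m)$ in \cite{GK}. The estimator uses every pair $(X_t,X_{t+m})$ and needs no information on the speed of mixing.

Theorems~\ref{thm:time} and \ref{thm:hard} give the price of this accuracy. On the unit interval, an error of order $\epsilon\ge\psi_n$ is attainable in time $n^{O(1)}2^{O(\epsilon^{-1/s})}$. Under the Gap Exponential Time Hypothesis (Gap-ETH), the resulting polynomial-time rate $(\log n)^{-s}$ is optimal, and so is the time $2^{O(n^{1/(2s+1)})}$ used to reach the minimax rate. Polynomial rates in polynomial time are already excluded by $\mathsf{NP}\not\subseteq\mathsf{BPP}$, both on the interval and on the line.

The last two theorems examine ways around this obstacle. When the one-step density is smooth and $f_0$ is bounded below, the Chapman--Kolmogorov equation multiplies the exponent by the lag, and the optimal polynomial-time rate is $(\log n)^{-ms}$ (Theorem~\ref{thm:lag}). When any value in $[\alpha(m),\kappa\alpha(m)]$ is acceptable, there is a threshold at Grothendieck's constant $K_G$ (Theorem~\ref{thm:groth}). For $\kappa\ge K_G$ the rate $\psi_n$ is attained in polynomial time, while for $\kappa<K_G$ every polynomial rate is Unique-Games-hard.

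\textbf{Related literature.}
Apart from \cite{GK}, the closest work is that of Ahsen and Vidyasagar \cite{AV}. For a given finite probability table they established the formula for $\alpha$ in \eqref{eq:norms}, proved that computing it exactly is NP-hard, and bounded it by a semidefinite program. Their reduction is from the partition problem and relies on exponentially fine precision, so it does not exclude polynomial rates of estimation. They also gave a consistent estimator for independent pairs. Khaleghi and Lugosi \cite{KL} estimate $\alpha(m)$ consistently for stationary ergodic processes, without rates. The finite-sample results of \cite{MSS,WA,JE} concern $\beta$-mixing and the average mixing time. We know of no earlier minimax rate or polynomial-time rate for $\alpha(m)$.

Several of our tools are borrowed. Alon and Naor \cite{AN} reduced Max-Cut to the matrix norm $\|\cdot\|_*$ and approximated that norm through Grothendieck's inequality. The inapproximability results we use are from \cite{RS,BRS}. Additive approximation of cut norms in time exponential in a power of $1/\epsilon$ goes back to Frieze and Kannan \cite{FK}, and our multiscale nets follow Birman and Solomyak \cite{BS}. Faster estimation in the cut norm is known for graphons \cite{KV}, and decaying singular values of transition operators are exploited statistically in \cite{LP}. Computational lower bounds in statistics usually rest on average-case conjectures, as in \cite{BR}. Ours, like that of \cite{ZWJ}, rest on worst-case hypotheses.

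\textbf{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} describes the model. The estimators and theorems are in Section~\ref{sec:res}. Section~\ref{sec:disc} discusses what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:pre}

The state-space $\X$ is either $[0,1)$ or $\R$. For $g\in L_1(\X^2)$ we write $(gv)(x):=\int g(x,y)v(y)\,dy$, so that $\|g\|_*=\sup_{|v|\le1}\|gv\|_1\le\|g\|_1$. For a vector or matrix $A$, let $|A|_1$ and $|A|_\infty$ be the sum and the maximum of the absolute values of its entries. For a matrix, let $\|A\|_*:=\max\{u^\top Av:|u|_\infty,|v|_\infty\le1\}$.

\textbf{Besov spaces and piecewise polynomials.}
Fix $s>1$ and let $r:=\lfloor s\rfloor+1$. With $\Delta_h^r$ the $r$th difference operator, the norm of $B^s_{1,\infty}(\R^2)$ is
\[
\|f\|_{B^s}:=\|f\|_1+\sup_{h\ne0}|h|_1^{-s}\|\Delta_h^rf\|_1 .
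\]
For a function on $[0,1)^2$ we take the infimum of this norm over its extensions to $\R^2$.

For a dyadic interval $I$, let $L_{I,k}$ be the Legendre polynomial of degree $k$ transported to $I$ and set to zero elsewhere. Then $|L_{I,k}|\le1$ and $\int L_{I,k}^2=|I|/(2k+1)$. The orthogonal projection
\[
\Pi_ju:=\sum_{I\subseteq\X,\ |I|=2^{-j}}\ \sum_{k<r}(2k+1)2^j\langle u,L_{I,k}\rangle L_{I,k}
\]
has norm at most $r^2$ on $L_1$ and on $L_\infty$. We set $\Pi_{-1}:=0$. For a power of two $\delta\le1$, the operator $H_\delta$ replaces a function by its averages over the dyadic intervals of length $\delta$.

\textbf{Grothendieck's inequality.}
Let $\mathrm{SDP}(A)$ be the maximum of $\sum_{i,j}A_{ij}\langle x_i,y_j\rangle$ over unit vectors $x_i,y_j$ in a real Hilbert space. It is the value of a semidefinite program, and
\begin{equation}\label{eq:groth}
\|A\|_*\le \mathrm{SDP}(A)\le K_G\|A\|_* ,
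\end{equation}
where the best constant $K_G$ lies between $\pi/2$ and $1.783$; see \cite{AN}. Approximating $\|A\|_*$ within any constant factor below $\pi/2$ is NP-hard \cite{BRS}. Under the Unique Games Conjecture the same is true of any constant factor below $K_G$ \cite{RS}.

\textbf{Gap-ETH.}
We use the randomized form of the hypothesis of \cite{Dinur,MR}. It provides constants $\zeta,c>0$ with the following property. No randomized algorithm running in time $O(2^{c\mu})$ on 3-CNF formulas with $\mu$ clauses can distinguish, with success probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\zeta\mu$ clauses.

\section{Problem Formulation}\label{sec:prob}

Fix a lag $m\ge1$. We observe $X_0,\dots,X_{n-1}$, with $n>2m$, from a process in the class $\cP$ defined by the following condition.

\begin{cond}\label{cond:P}
The process is a stationary, geometrically ergodic Markov process on $\X$ with $\beta(k)\le\eta e^{-\gamma k}$ for all $k\ge1$, and $\|f_m\|_{B^s}\le\Lambda$. If $\X=\R$, then also $\E|X_0|^q\le M^q$, where $q>1$. If $\X=[0,1)$ we put $q=\infty$.
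\end{cond}

The assumptions of \cite{GK} imply Condition~\ref{cond:P} with $q=2$. The parameters $\eta,\gamma>0$ are arbitrary. To keep the class non-trivial we take $M\ge2$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $s$ and $\X$ and is given in Section~\ref{sec:encode}. The positive constants $c,C$ may change from line to line, and depend only on $m$ and the parameters of the class. The risk of an estimator $\hat\alpha$ over a class $\mathcal C$ is
\[
\mathcal R_n(\hat\alpha,\mathcal C):=\sup_{\mathcal C}\E|\hat\alpha-\alpha(m)|.
\]
In statements about running time, $s$ and any finite $q$ are rational. An estimator is then a randomized Turing machine which receives $n$, may read the binary digits of each observation in order, and outputs a rational number. Its running time is the worst case over samples of length $n$.

\section{Theoretical Results}\label{sec:res}

We first allow unlimited computation, and then restrict the running time. All proofs are in Section~\ref{sec:proofs}.

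\subsection{Unrestricted estimators}

With $N:=n-m$, define the empirical covariance
\[
\hat C(u,v):=\frac1N\sum_{t<N}u(X_t)v(X_{t+m})-\Big(\frac1N\sum_{t<N}u(X_t)\Big)\Big(\frac1N\sum_{t<N}v(X_{t+m})\Big).
\]
For $\epsilon\in(0,1]$ let $\X_\epsilon:=\X\cap[-R,R)$, where $R$ is the least power of two with $R\ge\epsilon^{-1/q}$. By Markov's inequality, $\Pr(X_0\notin\X_\epsilon)\le C\epsilon$. Let $j^\star$ be the least integer with $2^{j^\star}\ge n^{1/(2s+1)}$, let $\delta$ be the largest power of two not exceeding $1/n$, and set
\[
Tu:=\one_{\X_{\psi_n}}\,H_\delta\Pi_{j^\star}H_\delta u .
\]
The smoothing is done by $\Pi_{j^\star}$, and $H_\delta$ serves only to make all computations finite. We define $\hat g$ and our estimator by
\begin{equation}\label{eq:est}
\langle\hat g,u\otimes v\rangle=\hat C(Tu,Tv)\ \text{ for all bounded }u,v,\qquad
\hat\alpha_n:=\tfrac14\|\hat g\|_* .
\end{equation}
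The function $\hat g$ is constant on dyadic squares of side $\delta$ and vanishes outside $\X_{\psi_n}^2$. Its values are rational and can be computed in polynomial time. It does not depend on $\eta,\gamma,\Lambda$ or $M$.

\begin{thm}\label{thm:minimax}
Under Condition~\ref{cond:P} we have $\E\|\hat g-g_m\|_*\le C\psi_n$. Moreover,
\[
c\,n^{-\frac{s}{2s+1}}\le\inf_{\hat\alpha}\mathcal R_n(\hat\alpha,\cP)\le\mathcal R_n(\hat\alpha_n,\cP)\le C\,n^{-\frac{s}{2s+1}},
\]
where the infimum is over all estimators.
\end{thm}

\subsection{Estimators with bounded running time}

The costly step in \eqref{eq:est} is the evaluation of the norm. We replace it by a search over the signs of a finite family $\cW$ of step functions:
\begin{equation}\label{eq:search}
V(g,\cW):=\max_{w\in\cW}\int\Big|\int\sgn(w(x))\,g(x,y)\,dx\Big|\,dy .
\end{equation}

\begin{thm}\label{thm:time}
For every power of two $\epsilon\in[\psi_n,1]$ there is a family $\cW_\epsilon$ such that $\frac14V(\hat g,\cW_\epsilon)$ has risk at most $C\epsilon$ over $\cP$ and is computable in time $n^C\,2^{C\epsilon^{-1/s-1/q}}$. In particular, in polynomial time one attains the risk $O((\log n)^{-s})$ on $[0,1)$ and the risk $O((\log n)^{-qs/(q+s)})$ on $\R$.
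\end{thm}

Our main result is that the logarithmic rate cannot be avoided.

\begin{thm}\label{thm:hard}
Let $\X$ be $[0,1)$ or $\R$, and let $\nu>0$ be rational.
\begin{itemize}
\item[i.] If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time estimator has risk $O(n^{-\nu})$ over $\cP$. This remains true over the subclass where $\|f_k\|_{B^s}\le\Lambda$ for every $k\ge1$.
\item[ii.] Under Gap-ETH, no polynomial-time estimator has risk $o((\log n)^{-s})$ over $\cP$.
\item[iii.] Under Gap-ETH, no estimator with running time $2^{o(n^{\nu/s})}$ has risk $O(n^{-\nu})$ over $\cP$.
\end{itemize}
\end{thm}

On $[0,1)$, parts ii and iii match Theorem~\ref{thm:time}, the latter for every $\nu\le s/(2s+1)$. The processes used in the proof have a known marginal and satisfy $\beta(k)=0$ for $k>m$. The difficulty is therefore not caused by slow mixing.

\subsection{Marginal densities bounded below}

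The lag affects only the constants in the results above. It enters the rate for the class $\cQ$ defined by the next condition.

\begin{cond}\label{cond:Q}
The process is a stationary, geometrically ergodic Markov process on $[0,1)$ with $\beta(k)\le\eta e^{-\gamma k}$ for all $k\ge1$, with $\|f_1\|_{B^s}\le\Lambda$, and with $f_0\ge b$ for a given $b\in(0,1]$.
\end{cond}

\begin{thm}\label{thm:lag}
We have $\mathcal R_n(\hat\alpha_n,\cQ)\le C\psi_n$. There is a polynomial-time estimator with risk $O((\log n)^{-ms})$ over $\cQ$. Under Gap-ETH, no polynomial-time estimator has risk $o((\log n)^{-ms})$ over $\cQ$.
\end{thm}

\subsection{Estimation up to a constant factor}

In a covariance inequality it does little harm to overestimate $\alpha(m)$ by a fixed factor $\kappa\ge1$. This suggests the risk
\[
\mathcal R_n^{\kappa}(\hat\alpha):=\sup_{\cP}\E\,\dist\big(\hat\alpha,[\alpha(m),\kappa\,\alpha(m)]\big).
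\]
Let $\hat A$ be the matrix of integrals of $\hat g$ over the dyadic squares of side $\delta$ in $\X_{\psi_n}^2$. Let $\hat\alpha^G_n$ be $\frac14\mathrm{SDP}(\hat A)$, computed to within $1/n$.

\begin{thm}\label{thm:groth}
The estimator $\hat\alpha_n^G$ runs in polynomial time, and $\mathcal R_n^{K_G}(\hat\alpha_n^G)\le C\psi_n$. Conversely, suppose that $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and let $\nu>0$. If $\kappa<\pi/2$, no polynomial-time estimator satisfies $\mathcal R_n^\kappa=O(n^{-\nu})$. If the Unique Games Conjecture also holds, the same is true for every $\kappa<K_G$.
\end{thm}

\section{Discussion}\label{sec:disc}

A smooth Markov sample-path determines $\alpha(m)$ at a univariate nonparametric rate, yet efficient estimators achieve only a logarithmic rate. When the aim is to bound a covariance, the semidefinite estimator is a reasonable substitute, since it keeps the rate $\psi_n$ and loses a factor smaller than $1.8$.

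The computational lower bounds are conditional and concern the worst case over a class. They do not apply to parametric models such as the Gaussian AR(1) process. Two rates are not settled here. On the line, we have only placed the best polynomial-time exponent of $1/\log n$ between $qs/(q+s)$ and $s$. Also, for $m\ge2$ the lower bound in Theorem~\ref{thm:minimax} uses processes whose smoothness is controlled at lag $m$ but not at shorter lags. It therefore does not show that $\psi_n$ is the exact minimax rate over $\cQ$ for these lags.

\section{Technical Proofs}\label{sec:proofs}

The upper bounds use three lemmas, on approximation, on concentration and on the search \eqref{eq:search}. All lower bounds come from one construction, which stores an arbitrary matrix in the lag-$m$ dependence of a smooth Markov process.

\subsection{Upper bounds}

\begin{lem}\label{lem:approx}
Under Condition~\ref{cond:P} or Condition~\ref{cond:Q}, for all $j\ge0$ and all powers of two $\delta\le1$,
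\[
\|((\Id-\Pi_j)\otimes\Id)g_m\|_1\le C2^{-js},\qquad \|((\Id-H_\delta)\otimes\Id)g_m\|_1\le C\delta .
\]
The same bounds hold in the second variable, and with $f_m$ in place of $g_m$.
\end{lem}

\begin{proof}
Whitney's inequality with the averaged modulus of smoothness \cite[Chapter 6]{DL} states that the $L_1(I)$-distance from $w$ to the polynomials of degree less than $r$ is at most $C|I|^{-1}\int_0^{|I|}\int_I|\Delta_t^rw(x)|\,dx\,dt$. The operator $\Pi_j$ is bounded on each $L_1(I)$ and reproduces these polynomials. Summing over $I$ gives
\[
\|w-\Pi_jw\|_1\le C2^j\int_0^{2^{-j}}\|\Delta_t^rw\|_1\,dt .
\]
Suppose $\|f\|_{B^s}\le\Lambda$, and extend $f$ to $\R^2$ if necessary. Taking $w=f(\cdot,y)$ and integrating over $y$ gives the first bound for $f$. Since $s>1$, the space $B^s_{1,\infty}$ embeds in the Sobolev space $W_1^1$, so $\|((\Id-H_\delta)\otimes\Id)f\|_1\le\delta\|\partial_1f\|_1\le C\delta$. The second variable is symmetric. This covers $f_m$ under Condition~\ref{cond:P} and $f_1$ under Condition~\ref{cond:Q}.

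In the latter case, $f_m$ is obtained from $f_1$ by applying $m-1$ transitions to the second variable. This is a contraction of $L_1$ which commutes with operators on the first variable, so the bounds in the first variable pass to $f_m$. The time-reversed process gives the bounds in the second variable.

Finally, for either operator $S$ in the statement, $\|(S\otimes\Id)(f_0\otimes f_0)\|_1=\|Sf_0\|_1\le\|(S\otimes\Id)f_m\|_1$. This gives the bounds for $g_m$.
\end{proof}

Write $Y_t:=(X_t,X_{t+m})$ and $Z_n(h):=N^{-1}\sum_{t<N}h(Y_t)-\E h(Y_0)$.

\begin{lem}\label{lem:max}
Suppose $\beta(k)\le\eta e^{-\gamma k}$ for all $k\ge1$, and let $p\in(0,1]$. Let $\mathcal H$ be a finite class of functions with $|h|\le1$ and $\Pr(h(Y_0)\ne0)\le p$ for each $h\in\mathcal H$. Then
\[
\E\max_{h\in\mathcal H}|Z_n(h)|\le C\sqrt{\frac{p\log(e/p)\log(2|\mathcal H|)}{n}}+C\,\frac{\log(n)\log(2|\mathcal H|)}{n}.
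\]
\end{lem}

\begin{proof}
The quantity $|\Cov(h(Y_0),h(Y_t))|$ is at most $p$ for all $t$, and at most $2\eta e^{-\gamma(t-m)}$ for $t>m$. Its sum over $t$ is thus at most $Cp\log(e/p)$. Hence a sum of $l$ consecutive terms $h(Y_t)$ has variance at most $Clp\log(e/p)$.

Let $k:=\lceil2\gamma^{-1}\log n\rceil$ and split the indices $t<N$ into consecutive blocks of length $k+m$, the last possibly shorter. Blocks of the same parity involve observations at least $k$ steps apart. By Berbee's lemma \cite{Berbee}, they can be replaced by independent blocks with the same laws, each differing from the original with probability at most $\beta(k)$. Some block is changed with probability at most $n\beta(k)\le\eta/n$.

For each parity, the centered sums over the new blocks are independent, are bounded by $2(k+m)$, and have total variance at most $Cnp\log(e/p)$. Bernstein's inequality, a union bound over $\mathcal H$ and integration of the tail give the claim.
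\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
The argument uses only Lemmas~\ref{lem:approx} and \ref{lem:max} and the tail bound, so it also applies to $\cQ$. Put $\bar g:=(T\otimes T)g_m$. As $T$ is self-adjoint, $\langle\bar g,u\otimes v\rangle=\Cov(Tu(X_0),Tv(X_m))$. With $\chi$ denoting multiplication by $\one_{\X_{\psi_n}}$,
\[
\Id-T=(\Id-\chi)+\chi\big[(\Id-H_\delta)+H_\delta(\Id-\Pi_{j^\star})+H_\delta\Pi_{j^\star}(\Id-H_\delta)\big].
\]
Apply this identity in each variable in turn. Lemma~\ref{lem:approx} and the tail bound give
\begin{equation}\label{eq:bias}
\|\bar g-g_m\|_1\le C(\psi_n+2^{-j^\star s}+\delta)\le C\psi_n .
\end{equation}
If $|u|,|v|\le1$ then $|Tu|,|Tv|\le r^2$, and therefore
\begin{equation}\label{eq:three}
|\langle\hat g-\bar g,u\otimes v\rangle|\le|Z_n(Tu\otimes Tv)|+r^2|Z_n(Tu\otimes1)|+r^2|Z_n(1\otimes Tv)| .
\end{equation}
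Split $\X_{\psi_n}=\X\cap[-R,R)$ into $S_0:=\X\cap[-1,1)$ and the shells $S_l:=[-2^l,2^l)\setminus[-2^{l-1},2^{l-1})$, $1\le l\le\log_2R$. Then $\Pr(X_0\in S_l)\le C2^{-lq}$. On $[0,1)$ only $l=0$ occurs, and we read $2^{-lq}$ as $1$. For $k<r$ let $\mathcal U_{k,l}$ consist of all functions
\[
\sum_{I\subseteq S_l,\ |I|=2^{-j^\star}}\pm\,H_\delta L_{I,k}.
\]
They are bounded by $1$ and supported in $S_l$, and $\log|\mathcal U_{k,l}|\le2^{l+1+j^\star}$. For $|u|\le1$, the coefficient of $H_\delta L_{I,k}$ in $Tu$ has modulus at most $2k+1$. Thus $Tu=\sum_{k,l}(2k+1)u_{k,l}$ with each $u_{k,l}$ in the convex hull of $\mathcal U_{k,l}$.

By bilinearity, the supremum of \eqref{eq:three} is at most $C$ times the sum of the maxima of $|Z_n|$ over the classes $\mathcal U_{k,l}\otimes\mathcal U_{k',l'}$, $\mathcal U_{k,l}\otimes1$ and $1\otimes\mathcal U_{k,l}$. At most $C(l+1)$ of these classes have largest shell index $l$. Each of them has log-cardinality at most $C2^{l+j^\star}$ and satisfies Lemma~\ref{lem:max} with $p=\min(1,C2^{-lq})$. Since $2^{j^\star}/n\le2\psi_n^2$,
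\begin{align*}
\E\|\hat g-\bar g\|_*&\le C\sum_{l=0}^{\log_2R}(l+1)\Big(\psi_n\sqrt{(l+1)2^l2^{-lq}}+2^l\psi_n^2\log n\Big)\\
&\le C\psi_n+C\psi_n^{2-1/q}\log^2n\ \le\ C\psi_n ,
\end{align*}
where both of the last two steps use $q>1$. Combined with \eqref{eq:bias}, this gives $\E\|\hat g-g_m\|_*\le C\psi_n$. The bound for $\hat\alpha_n$ follows from the triangle inequality.
\end{proof}

\begin{lem}\label{lem:search}
Let $g,g'\in L_1(\X^2)$. Suppose that every function $gv$ with $|v|\le1$ is within $L_1$-distance $\epsilon$ of a member of $\cW$. Then $|V(g',\cW)-\|g\|_*|\le2\epsilon+\|g'-g\|_*$.
\end{lem}

\begin{proof}
We have $V(g,\cW)=\max_{w}\sup_{|v|\le1}\langle g,\sgn(w)\otimes v\rangle$. Hence $V(g,\cW)\le\|g\|_*$ and $|V(g',\cW)-V(g,\cW)|\le\|g'-g\|_*$. Given $v$, choose $w\in\cW$ with $\|gv-w\|_1\le\epsilon$. Then
\[
V(g,\cW)\ge\langle\sgn(w),gv\rangle\ge\|w\|_1-\epsilon\ge\|gv\|_1-2\epsilon .
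\]
Taking the supremum over $v$ completes the proof.
\end{proof}

We also need a counting bound. The number of $z\in\mathbb Z^d$ with $|z|_1\le td$ is at most $2^d\binom{\lfloor td\rfloor+d}{d}\le(2e(1+t))^d$. For fixed $a>0$ and $d_j=d_02^j$ it follows that
\begin{equation}\label{eq:count}
\log\#\big\{(z_j)_{j\le J}:z_j\in\mathbb Z^{d_j},\ |z_j|_1\le Cd_j2^{a(J-j)}\big\}\le C'\sum_{j\le J}d_j(J-j+1)\le C''d_02^J .
\end{equation}
These sequences can be listed in time $2^{O(d_02^J)}$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $J\ge0$ be the least integer with $2^{-Js}\le\epsilon$. Fix $|v|\le1$, and put $w:=g_mv$ and $w_j:=\one_{\X_\epsilon}(\Pi_j-\Pi_{j-1})w$. By Lemma~\ref{lem:approx} and the tail bound,
\[
\|w_j\|_1\le C2^{-js},\qquad\Big\|w-\sum_{j\le J}w_j\Big\|_1\le C\epsilon,\qquad\|w-H_\delta w\|_1\le C\epsilon .
\]
Expand $w_j$ in the $d_j:=r|\X_\epsilon|2^j$ functions $2^jL_{I,k}$, each of which has $L_1$-norm at most $1$. The coefficients are $(2k+1)\langle w_j,L_{I,k}\rangle$, so their absolute values sum to at most $r^2\|w_j\|_1$. Round them toward zero to multiples of $\epsilon2^{j-J}/d_j$. This changes $\sum_jw_j$ by at most $2\epsilon$ in $L_1$. The vector $z_j$ of integer multipliers satisfies
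\[
|z_j|_1\le C2^{-js}d_j2^{J-j}/\epsilon\le Cd_j2^{(s+1)(J-j)} .
\]
For every sequence $(z_j)_{j\le J}$ obeying the last bound, form the corresponding piecewise polynomial and apply $H_\delta$ to it. Let $\cW_\epsilon$ be the resulting family. Every $g_mv$ is within $C\epsilon$ of a member of $\cW_\epsilon$, so Lemma~\ref{lem:search} bounds the risk by $C\epsilon+\E\|\hat g-g_m\|_*\le C\epsilon$.

By \eqref{eq:count}, $\log|\cW_\epsilon|\le C|\X_\epsilon|2^J\le C\epsilon^{-1/s-1/q}$. For each member of $\cW_\epsilon$, the integral in \eqref{eq:search} is a rational sum that can be evaluated in time $n^C$. The polynomial-time rates follow by taking $\epsilon^{-1/s-1/q}$ of order $\log n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:lag}]
The bound for $\hat\alpha_n$ was proved above. For the polynomial-time bound, let $\sigma_k(g)$ be the $k$th singular value of the operator with kernel $g$ on $L_2[0,1)$. We first show that
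\begin{equation}\label{eq:sing}
\sigma_k(g_m)\le Ck^{-ms}.
\end{equation}
Write $f_1=\sum_{j\ge0}F_j$ with $F_j:=(\Pi_j\otimes\Pi_j-\Pi_{j-1}\otimes\Pi_{j-1})f_1$. Lemma~\ref{lem:approx} at lag one gives $\|F_j\|_1\le C2^{-js}$. On a dyadic square of side $2^{-j}$, the kernel $F_j$ is a polynomial of degree less than $r$ in each variable. This piece has rank at most $r$, and its $L_2$-norm is at most $C2^j$ times its $L_1$-norm. Summing over the squares shows that $F_j$ has trace norm at most $C2^{j(1-s)}$.

Since $s>1$, the tail $\sum_{j>i}F_j$ has trace norm at most $C2^{i(1-s)}$, so its $2^i$th singular value is at most $C2^{-is}$. The sum $\sum_{j\le i}F_j$ has rank at most $r2^i$. Hence $\sigma_{(r+1)2^i}(f_1)\le C2^{-is}$ for all $i$, that is, $\sigma_k(f_1)\le Ck^{-s}$.

If $F$ is the operator with kernel $f_1$, the Chapman--Kolmogorov equation says that $f_m$ is the kernel of $F(f_0^{-1}F)^{m-1}$. The inequality $\sigma_{k+l-1}(AB)\le\sigma_k(A)\sigma_l(B)$ then gives $\sigma_{m(k-1)+1}(f_m)\le b^{1-m}\sigma_k(f_1)^m$. As $f_m-g_m$ has rank one and norm $\|F1\|_2^2\le C$, \eqref{eq:sing} follows.

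Now let $J$ be the least integer with $2^J\ge\log n$, let $\epsilon:=2^{-Jms}$, and let $\delta'$ be the largest power of two not exceeding $\epsilon$. Define the histogram $\tilde g$ by $\langle\tilde g,u\otimes v\rangle=\hat C(H_{\delta'}u,H_{\delta'}v)$. By Lemma~\ref{lem:max} applied to single indicators, each of the $\delta'^{-2}$ values of $\tilde g-(H_{\delta'}\otimes H_{\delta'})g_m$ has expected modulus at most $C\delta'^{-2}n^{-1/2}$. All of them are therefore at most $\epsilon$ in modulus, except on an event of probability at most $C\epsilon^{-5}n^{-1/2}\le C\epsilon$. Off this event, Lemma~\ref{lem:approx} and \eqref{eq:sing} give
\[
\|\tilde g-g_m\|_*\le C\epsilon,\qquad\sigma_k(\tilde g)\le\sigma_k(g_m)+\epsilon\le Ck^{-ms}\quad(k\le2^J).
\]
Let $e_k$ be the left singular functions of $\tilde g$. For $|v|\le1$ we then have $\tilde gv=\sum_kc_ke_k$ with $\sum_{k\ge2^j}c_k^2\le C2^{-2jms}$ for every $j\le J$. Discard the terms with $k\ge2^J$, and round the other coefficients toward zero to multiples of $\epsilon2^{-J/2}$. The error is at most $C\epsilon$ in $L_2$, and hence in $L_1$. By the Cauchy--Schwarz inequality, the integer multipliers with $2^j\le k<2^{j+1}$ form a vector $z_j$ with
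\[
|z_j|_1\le C2^{j/2}2^{-jms}2^{J/2}/\epsilon=C2^j2^{(ms+1/2)(J-j)} .
\]
Let $\cW$ consist of the functions given by all such sequences $(z_j)_{j<J}$. By \eqref{eq:count}, $|\cW|\le n^C$. It suffices to compute its members to accuracy $\epsilon$. This requires an approximate singular value decomposition of a rational matrix of polylogarithmic size, and takes polynomial time.

Our estimator is $\frac14\min\{1,V(\tilde g,\cW)\}$. Off the exceptional event its error is at most $C\epsilon$, by Lemma~\ref{lem:search} with $g=g'=\tilde g$. On that event its error is at most $1/4$. The risk is thus at most $C\epsilon\le C(\log n)^{-ms}$.
\end{proof}

\subsection{Storing a matrix in a Markov process}\label{sec:encode}

Let $\varphi$ be the density of the mean of $r+2$ independent uniform variables on $[0,1]$. It is a $C^r$ piecewise polynomial with rational knots and coefficients. If $\X=[0,1)$, let $\omega:=1$. If $\X=\R$, let $\omega$ be the density of $U+U'/4$, where $U$ is uniform on $[0,1]$ and $U'$ is independent of $U$ with density $\varphi$. In both cases $\omega=1$ on $[1/2,1)$ and $\omega$ is supported in $[0,5/4]$. We set $\Lambda_0:=1+\|\omega\otimes\omega\|_{B^s}$.

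Let $d\ge1$ and $D:=2d$. Divide $[1/2,1)$ into $m+1$ \emph{levels}, numbered $0,\dots,m$, each made of $D$ cells of length $1/(2(m+1)D)$. Let $\varphi_i^l$ be the probability density obtained by rescaling $\varphi$ to the $i$th cell of level $l$. Then
\[
\varphi_i^l\le KD,\qquad\int(\varphi_i^l)^2=\theta D,
\]
where $K:=2(m+1)\|\varphi\|_\infty$, and $\theta:=2(m+1)\|\varphi\|_2^2\le K$ is rational. For a $D\times D$ matrix $B$, put $[B]_{l,l'}:=\sum_{i,j}B_{ij}\,\varphi_i^l\otimes\varphi_j^{l'}$. Disjointness of the cells and scaling give
\begin{equation}\label{eq:bracket}
\|[B]_{l,l'}\|_*=\|B\|_*,\qquad\|[B]_{l,l'}\|_1=|B|_1,\qquad\|[B]_{l,l'}\|_{B^s}\le CD^s|B|_1 .
\end{equation}
Write $\circ$ for composition of kernels with respect to Lebesgue measure. Then $[B]_{l,l'}\circ[B']_{l',l''}=\theta D\,[BB']_{l,l''}$, and the composition is zero if the two inner levels differ.

Given a $d\times d$ matrix $A$ and $\rho>0$, let $\Gamma:=\Id-D^{-1}\one\one^\top$ be the $D\times D$ centering matrix, and define
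\[
\tilde A:=\frac14\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad
G:=\frac\rho D\sum_{l=0}^{m-2}[\Gamma]_{l,l+1}+[\tilde A]_{m-1,m},\qquad
P(x,y):=\omega(y)+G(x,y).
\]
The first $m-1$ terms of $G$ pass the index of a cell from one level to the next, and the last term applies the matrix.

\begin{lem}\label{lem:encode}
There is a power of two $c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:adm}
\rho\le c_0,\qquad|A|_\infty\le c_0d^{-2},\qquad|A|_1\le c_0d^{-s}.
\end{equation}
Then $P$ is a transition density with invariant density $\omega$, the stationary process belongs to $\cP$, and
\begin{equation}\label{eq:alpha}
\alpha(m)=\tfrac14(\rho\theta)^{m-1}\|A\|_* .
\end{equation}
If also $\rho\le c_0d^{-s}$, then $\|f_k\|_{B^s}\le\Lambda$ for all $k\ge1$, and for $\X=[0,1)$ the process belongs to $\cQ$.

For rational $\rho$ and $A$, the first $t$ digits of each of $X_0,\dots,X_{n-1}$ can be jointly sampled, to within $1/20$ in total variation, in time polynomial in $n$, $t$ and the bit length of $(\rho,A)$.
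\end{lem}

\begin{proof}
Take $c_0\le K^{-2}$, so that $\rho\theta\le1$. The terms of $G$ have disjoint supports, on which $\omega(y)=1$, and each is at least $-c_0K^2\ge-1$. Hence $P\ge0$. The rows and columns of $\Gamma$ and $\tilde A$ sum to zero, so $G$ integrates to zero in each variable. Also $\omega(x)G(x,y)=G(x,y)$. It follows that $P$ is a transition density with invariant density $\omega$, that $P^{\circ k}=1\otimes\omega+G^{\circ k}$, and that $g_k=G^{\circ k}$.

Since $\Gamma^2=\Gamma$ and $\Gamma\tilde A=\tilde A$,
\begin{equation}\label{eq:gk}
g_k=(\rho\theta)^{k-1}\Big(\frac\rho D\sum_{l=0}^{m-k-1}[\Gamma]_{l,l+k}+[\tilde A]_{m-k,m}\Big)\quad(1\le k\le m),
\end{equation}
and $g_k=0$ for $k>m$. In particular, the process is geometrically ergodic. We have $|\Gamma|_1\le2D$, $|\tilde A|_1=|A|_1$ and $\|\tilde A\|_*=\|A\|_*$. Thus $\beta(k)\le(m+1)c_0\le\eta e^{-\gamma m}$ for $k\le m$, provided $c_0$ is small enough.

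For $k=m$ the sum in \eqref{eq:gk} is empty. So \eqref{eq:bracket} gives \eqref{eq:alpha}, as well as $\|g_m\|_{B^s}\le Cc_0$, which is at most $1$ for small $c_0$. Hence $\|f_m\|_{B^s}\le\Lambda_0$. If $\rho\le c_0d^{-s}$, the same bounds hold for every $k$. The moment condition holds because $|X_0|\le5/4$, and on $[0,1)$ we have $f_0=1\ge b$.

For the last claim, note that $\|P(x,\cdot)-P(x',\cdot)\|_1\le CD^2|x-x'|$. Let $\bar x$ be $x$ truncated to $t'\ge t$ binary digits. Replacing $P(x,\cdot)$ by $P(\bar x,\cdot)$ changes the law of the path by at most $CnD^22^{-t'}$ in total variation. The truncated values of the modified process form a finite Markov chain. Its initial and transition distribution functions are values of explicit rational piecewise polynomials. Inverting them by bisection at a uniform random number with $2t'$ digits adds an error of at most $C2^{-t'}$ per step. It suffices to take $t'=t+O(\log(nD))$.
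\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
We use the second moment method with a random rank-one matrix. Let $\rho:=c_0$, $d:=\lceil n^{1/(2s+1)}\rceil$ and $a:=c_0d^{-s}$. Under the null hypothesis $A=0$. Denote the corresponding kernel by $P_0=1\otimes\omega+G_0$. Under the alternative $A=ad^{-2}\xi\tau^\top$, with $\xi,\tau$ independent and uniform on $\{-1,1\}^d$. Condition \eqref{eq:adm} holds in both cases. By \eqref{eq:alpha}, $\alpha(m)$ is $0$ under the null and equals $\alpha_1:=\frac14(c_0\theta)^{m-1}a\ge c\psi_n$ under every alternative.

The alternative kernel is $P_{\xi,\tau}=P_0+a\,u_\xi\otimes v_\tau$, where
\[
u_\xi:=\frac1D\sum_{i\le d}\xi_i(\varphi_i^{m-1}-\varphi_{i+d}^{m-1}),\qquad
v_\tau:=\frac1D\sum_{i\le d}\tau_i(\varphi_i^{m}-\varphi_{i+d}^{m}).
\]
These functions integrate to zero, and $\int u_\xi u_{\xi'}=\theta\langle\xi,\xi'\rangle/d$, with the same formula for $v$. On the support of $u_\xi\otimes v_\tau$ we have $P_0=1$. Hence $P_{\xi,\tau}P_{\xi',\tau'}/P_0=P_0+Q$, where $0/0:=0$ and
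\[
Q:=a\,u_\xi\otimes v_\tau+a\,u_{\xi'}\otimes v_{\tau'}+a^2(u_\xi u_{\xi'})\otimes(v_\tau v_{\tau'}).
\]
All these processes start from $\omega$. The likelihood ratios $\mathcal L_{\xi,\tau}$ of the path with respect to the null therefore satisfy
\[
\E_0[\mathcal L_{\xi,\tau}\mathcal L_{\xi',\tau'}]=\iint\omega(x)\,(1\otimes\omega+G_0+Q)^{\circ(n-1)}(x,y)\,dx\,dy .
\]
Expand the power into words in the three letters. The kernel $Q$ ends in level $m$, from which neither $G_0$ nor $Q$ starts, so $Q\circ G_0=Q\circ Q=0$. Also $\int\omega(x)G_0(x,y)\,dx=0$. Looking at the first occurrence of $G_0$ shows that every word containing it contributes zero. So does every word with two adjacent letters $Q$. Each remaining word with $k$ letters $Q$ contributes $z^k$, where
\[
z:=\iint\omega(x)Q(x,y)\,dx\,dy=a^2\theta^2d^{-2}\langle\xi,\xi'\rangle\langle\tau,\tau'\rangle .
\]
Consequently $\E_0[\mathcal L_{\xi,\tau}\mathcal L_{\xi',\tau'}]\le(1+|z|)^{n}\le e^{n|z|}$.

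Let $(\xi',\tau')$ be an independent copy of $(\xi,\tau)$. Then $W:=\langle\xi,\xi'\rangle/\sqrt d$ and $W':=\langle\tau,\tau'\rangle/\sqrt d$ are independent normalized Rademacher sums. We have $n|z|\le\lambda(W^2+W'^2)/2$, where $\lambda:=na^2\theta^2/d\le c_0^2\theta^2\le1/2$. Integrating the bound $\E e^{tW}\le e^{t^2/2}$ against a centered Gaussian $t$ of variance $\lambda$ gives $\E e^{\lambda W^2/2}\le(1-\lambda)^{-1/2}$.

The likelihood ratio of the mixture of alternatives thus has second moment at most $2$ under the null. The mixture is therefore within $1/2$ of the null in total variation. For any estimator, the null risk and the average alternative risk then sum to at least $\alpha_1/2$. Its maximal risk is at least $\alpha_1/4\ge c\psi_n$.
\end{proof}

The next lemma combines the classical reduction from satisfiability to Max-Cut with the incidence matrix argument of \cite{AN}. We include the proof because the linear size matters.

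\begin{lem}\label{lem:sat}
From a 3-CNF formula with $\mu$ clauses one can construct in polynomial time a $d\times d$ matrix $B$ with $d=18\mu$, $|B|_\infty\le1$, $|B|_1\le2d$ and $\|B\|_*=32\mu-4\mu_0$. Here $\mu_0$ is the least number of clauses violated by an assignment.
\end{lem}

\begin{proof}
Introduce a common new variable $z$, and a new variable $y$ for each clause. Replace the clause $\ell_1\vee\ell_2\vee\ell_3$ by the triples $(\ell_1,\ell_2,y)$ and $(\neg y,\ell_3,z)$. Call a triple good if its three values are not all equal. Negating all variables preserves goodness, so we may take $z$ to be false. If the clause is satisfied, some value of $y$ makes both triples good. Otherwise exactly one of them is good.

Form a multigraph on the literals, with loops allowed. Each triple contributes a triangle, and each occurrence of a variable $x$ in a triple contributes two edges between $x$ and $\neg x$. There are $6\mu+12\mu=d$ edges and at most $d$ vertices. A triangle contributes $0$ or $2$ to a cut. Hence, if $x$ and $\neg x$ lie on the same side, moving one of them does not decrease the cut. Some maximum cut therefore comes from an assignment, and its size is $12\mu+2(2\mu-\mu_0)$.

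Let $B$ be the signed edge--vertex incidence matrix, with zero rows for loops, padded with zero columns. Then $\|B\|_*=\max_{v\in\{-1,1\}^d}\sum_{\text{edges }ij}|v_i-v_j|$, which is twice the maximum cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and of the lower bound in Theorem~\ref{thm:lag}]
Given a formula, let $B$ be the matrix of Lemma~\ref{lem:sat}. Let $a$ be the largest power of two not exceeding $c_0d^{-s}$, and put $A:=aB/(2d)$. Then $|A|_1\le c_0d^{-s}$, and $|A|_\infty\le c_0d^{-s-1}\le c_0d^{-2}$ because $s>1$. Lemma~\ref{lem:encode} applies and gives
\[
\alpha(m)=\frac{(\rho\theta)^{m-1}a}{36}\Big(8-\frac{\mu_0}{\mu}\Big).
\]
The cases $\mu_0=0$ and $\mu_0\ge\zeta\mu$ are thus separated by the known gap $\Delta:=(\rho\theta)^{m-1}a\zeta/36$. We use two values of $\rho$.
\begin{itemize}
\item[(a)] With $\rho=c_0$, the process is in $\cP$ and $\Delta\ge c\zeta\mu^{-s}$.
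\item[(b)] With $\rho=a$, the process also has $\|f_k\|_{B^s}\le\Lambda$ for all $k$, it is in $\cQ$ when $\X=[0,1)$, and $\Delta\ge c\zeta\mu^{-ms}$.
\end{itemize}
Suppose that an estimator has running time $t(n)$ and risk at most $\Delta/20$ at sample size $n$. It reads at most $t(n)$ digits of each observation, so we can run it on a path simulated as in Lemma~\ref{lem:encode}. By Markov's inequality, its error is less than $\Delta/2$ with probability at least $1-\frac1{10}-\frac1{20}$. Comparing its output with the midpoint of the gap distinguishes the two cases, in time polynomial in $n$, $t(n)$ and $\mu$. It remains to choose $n$.

For part i, use (b) with $\zeta=1/\mu$. A risk of order $n^{-\nu}$ is below $\Delta/20$ for some $n$ polynomial in $\mu$. A polynomial-time estimator would then place 3-SAT in $\mathsf{BPP}$.

For part ii, use (a) with the constant $\zeta$ of Gap-ETH, and let $n:=2^{\lceil c'\mu\rceil}$ for a fixed rational $c'>0$. A risk of $o((\log n)^{-s})$ is $o(\mu^{-s})$, and so is below $\Delta/20$ for all large $\mu$. For a polynomial-time estimator the total time is $2^{O(c'\mu)}\mu^{O(1)}$. This contradicts Gap-ETH when $c'$ is small enough. The same argument with (b) excludes the risk $o((\log n)^{-ms})$ over $\cQ$.

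For part iii, use (a) with the same $\zeta$ and $n:=\lceil C'\mu^{s/\nu}\rceil$. For a large enough constant $C'$ the risk is below $\Delta/20$. The total time is $2^{o(\mu)}$, which again contradicts Gap-ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groth}]
The matrix $\hat A$ has polynomial size and bit length, so $\hat\alpha_n^G$ is computable in polynomial time. Since $\|\hat A\|_*=\|\hat g\|_*$, inequality \eqref{eq:groth} gives
\[
\dist\big(\hat\alpha_n^G,[\alpha(m),K_G\alpha(m)]\big)\le\tfrac14K_G\|\hat g-g_m\|_*+1/n .
\]
The upper bound now follows from Theorem~\ref{thm:minimax}.

Conversely, suppose that a polynomial-time estimator satisfies $\mathcal R_n^\kappa=O(n^{-\nu})$. Let $B$ be a non-zero rational matrix, padded to size $d\times d$ and scaled so that $|B|_\infty=1$. Then $\|B\|_*\ge1$. Take $a$ as in the previous proof, $A:=ad^{-2}B$ and $\rho:=c_0$. Condition \eqref{eq:adm} holds. By \eqref{eq:alpha}, $\alpha(m)$ is a known rational multiple of $\|B\|_*$, and $\alpha(m)\ge cd^{-s-2}$.

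Fix $\epsilon\in(0,1)$. For some $n$ polynomial in $d$, the risk is at most $\epsilon\alpha(m)/10$. On a simulated path of this length, the estimate lies in $[(1-\epsilon)\alpha(m),(\kappa+\epsilon)\alpha(m)]$ with probability at least $1-\frac1{10}-\frac1{20}$. We obtain a randomized polynomial-time approximation of $\|B\|_*$ within the factor $(\kappa+\epsilon)/(1-\epsilon)$. For small $\epsilon$ this implies $\mathsf{NP}\subseteq\mathsf{BPP}$: by \cite{BRS} if $\kappa<\pi/2$, and by \cite{RS} if $\kappa<K_G$ and the Unique Games Conjecture holds.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AV} M. E. Ahsen and M. Vidyasagar. Mixing coefficients between discrete and real random variables: computation and properties. \emph{IEEE Trans. Automat. Control}, 59, 2014. arXiv:1208.1720.
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35, 2006.
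\bibitem{Berbee} H. C. P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, 1979.
\bibitem{BR} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.
\bibitem{Bradley} R. C. Bradley. \emph{Introduction to Strong Mixing Conditions}, vols. 1--3. Kendrick Press, 2007.
\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13(15), 2017.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
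\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{GK} S. Gr\"unew\"alder and A. Khaleghi. Estimating the mixing coefficients of geometrically ergodic Markov processes. arXiv:2402.07296, 2024.
\bibitem{JE} N. A. Judd and A. R. Esposito. On the impossibility of estimating the average mixing time. arXiv:2610.10860, 2026.
\bibitem{KL} A. Khaleghi and G. Lugosi. Inferring the mixing properties of a stationary ergodic process from a single sample-path. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{KV} O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{LP} M. L\"offler and A. Picard. Spectral thresholding for the estimation of Markov chain transition operators. arXiv:1808.08153, 2018.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
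\bibitem{MSS} D. J. McDonald, C. R. Shalizi and M. Schervish. Estimating beta-mixing coefficients via histograms. \emph{Electron. J. Stat.}, 9, 2015.
\bibitem{RS} P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. \emph{SODA}, 2009.
\bibitem{WA} G. Wolfer and P. Alquier. Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506, 2024.
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\end{thebibliography}

\end{document}
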